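# What Is the Optimal Correction for Covariate Shift in a Misspecified Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, a misspecified model has to be corrected toward the test distribution, usually by importance weighting (IW). We determine how well any correction can do. For every bounded kernel, every shift with a density ratio, every sample size and every level of misspecification, we characterize the minimax excess risk of fitting an RKHS ball to bounded labels. The bounds match up to a universal constant when the model is bounded by the label range, and for every radius when the regression function is unrestricted. No moment or spectral condition is imposed. The optimal predictor uses vector-valued weights, which can be computed from unlabeled inputs by a semidefinite program. Weighting the loss cannot replace them. We give an under-parameterized linear problem with minimax risk $O(n^{-1/3})$ in which every weighted ridge regression has constant error, even if an oracle chooses the weights.

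**Keywords:** covariate shift, importance weighting, model misspecification, minimax risk, kernel ridge regression

## 1. Introduction

A predictor is often trained on inputs from a distribution $P$ and used on inputs from another distribution $Q$, while the law of the output given the input stays the same. This is *covariate shift* (Shimodaira, 2000). The standard remedy, *importance weighting* (IW), multiplies the loss of each training example by $w=dQ/dP$. Since large weights inflate the variance, they are often clipped or otherwise modified (Cortes et al., 2010).

Gogolashvili et al. (2023) explained why misspecified kernel models need a correction. The best function in the model is a projection of the regression function, and kernel ridge regression (KRR) converges to the projection selected by its weights. Their upper bounds trade the bias of a wrong weighting function against the variance of the right one. This leaves three questions. What is the best achievable error? How does it depend on the amount of misspecification? Is weighting the right kind of correction?

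### 1.1 Importance Weighting and Minimax Optimality

Most optimality results assume a well-specified model. Ma et al. (2023) obtain nearly minimax rates for KRR over families of shifts with a bounded density ratio or a bounded second moment. Lei et al. (2021) compute minimax linear estimators for a given shift. Pathak et al. (2024) characterize the minimax risk of ellipsoid-constrained linear models under general random designs.

For misspecified parametric models, Lei et al. (2021) analyze linear transformations of IW least squares asymptotically, and Ge et al. (2024) show that weighted maximum likelihood is minimax in particular examples. Amortila et al. (2024) treat an unknown test distribution and attain an error of the order of the sup-norm misspecification. The excess risk studied here can be far below the approximation error. The upper bounds of Gogolashvili et al. have been extended to spectral algorithms and estimated weights (Fan et al., 2025; Liu et al., 2026), again under conditions on $w$.

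The closest result in form is that of Ma et al. (2022). For a *scalar* test mean of bounded outputs, they show that switching off the largest importance weights is minimax up to a constant, for every pair of distributions on a finite set and every sample size. A projection is a vector, and we will see that no scalar weighting is optimal for it in general.

Our method belongs to the theory of minimax linear estimation (Sacks and Ylvisaker, 1978; Donoho, 1994). Juditsky and Nemirovski (2018) use semidefinite programming to show that linear estimators are nearly optimal under quadratic constraints. Their logarithmic loss grows with the number of constraints, and bounded labels impose one constraint at every input. Chen et al. (2020) use Grothendieck-type rounding (Nesterov, 1998) to approximate the best *linear* estimator of a mean of bounded values. We use the same kind of relaxation, with a rounding that also preserves closeness to the model and statistical indistinguishability.

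Finally, Byrd and Lipton (2019) and Zhai et al. (2023) show that weights lose their effect in over-parameterized models. Our negative result has a related mechanism, but it concerns an under-parameterized model and every regularization strength.

### 1.2 Contributions

Our main result, Theorem 1 in Section 4, identifies the minimax excess risk over a ball of radius $R$ as
$$\inf_{\lambda>0}\{\lambda R^2+\mathcal V_n(\lambda)\}.$$
The quantity $n\mathcal V_n(\lambda)$ replaces the effective dimension in the classical bound of Caponnetto and De Vito (2007). It accounts for the shift, the sample size and the level of misspecification. The result holds for each individual kernel and shift, without logarithmic factors. For Sobolev and additive kernels it yields three explicit regimes between the well-specified and the unrestricted case (Corollary 2).

Section 5 shows that the optimal correction is in general not a weighting of the loss. In the example of Theorem 3, every accurate predictor is dominated by another one that has a smaller norm and at most half the residual at every training point. This rules out weighted, clipped, trimmed and robust versions of KRR together. Proposition 4 shows that, in our own estimator, scalar weights can cost a factor of order $\sqrt d$ in dimension $d$, and no more.

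Section 6 replaces knowledge of $P$ and $Q$ by unlabeled test inputs and the values of $w$ at the observed points (Theorem 5). Sections 2 and 3 give the setting and the estimator. The proofs are in the appendices.

### 1.3 Basic Notation

We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$, also for Hilbert space-valued functions. Norms without a subscript are RKHS, Euclidean or operator norms. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is stated where they are used.

## 2. Learning under Covariate Shift

### 2.1 Excess Risk under the Test Distribution

Let $X$ be a measurable space. Outputs lie in $[-1,1]$; any other bound reduces to this one by scaling. The training data $(x_i,y_i)_{i=1}^n$ are i.i.d. from $\rho(dy|x)P(dx)$, and test data follow $\rho(dy|x)Q(dx)$. We assume $Q\ll P$ and put $w=dQ/dP$. Let $f_\rho(x)=\int y\,\rho(dy|x)$, and let $\mathcal E(f)$ be the mean squared error of $f$ on test data.

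Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. The model is the ball $\mathcal H_R=\{f\in\mathcal H:\|f\|\le R\}$. Let $f_R$ minimize $\mathcal E$ on $\mathcal H_R$. The *excess risk* of $f\in\mathcal H_R$ is $\mathcal E(f)-\mathcal E(f_R)$.

If the $L^2(Q)$-projection $f_{\mathcal H}$ of $f_\rho$ onto $\mathcal H$ exists and lies in $\mathcal H_R$, the excess risk is $\|f-f_{\mathcal H}\|_Q^2$. This is the error studied by Gogolashvili et al. (2023). We do not need $f_{\mathcal H}$ to exist.

### 2.2 The Level of Misspecification

For $\varepsilon\ge0$, let
$$\mathcal F=\{f:X\to[-1,1]\ \text{measurable}:\ \|f-f_0\|_Q\le\varepsilon\ \text{for some }f_0\in\mathcal H_R\}.$$
At $\varepsilon=0$ the model is well-specified on the test distribution. For $\varepsilon\ge1$ the regression function is unrestricted. The minimax excess risk is
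$$\mathfrak M_n=\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in\mathcal F}\ \mathbb E\,[\mathcal E(\hat f)-\mathcal E(f_R)].\tag{1}$$
The infimum is over all estimators with values in $\mathcal H_R$. They may depend on $P$, $Q$ and $\varepsilon$, so a lower bound on (1) allows for exact weights and unlimited unlabeled data.

## 3. Kernel Ridge Regression with Vector Weights

### 3.1 Preliminaries on Operators

Put $K_x=K(\cdot,x)$ and $Lc=\int K_xc(x)\,dQ(x)$, and let $T$ be the restriction of $L$ to $\mathcal H$. For $\lambda>0$ define
$$\|f\|_\lambda^2=\|f\|_Q^2+\lambda\|f\|^2,\qquad \phi_\lambda(x)=(T+\lambda)^{-1/2}K_x,\qquad A_\lambda c=\int\phi_\lambda\,c\,dQ .$$
The effective dimension is $\mathcal N(\lambda)=\|\phi_\lambda\|_Q^2$. The regularized projection of $f_\rho$ is $f_\lambda=(T+\lambda)^{-1}Lf_\rho$. With $\theta=A_\lambda f_\rho=(T+\lambda)^{1/2}f_\lambda$, we have
$$\mathcal E(f)-\mathcal E(0)=\|f\|_Q^2-2\langle\theta,(T+\lambda)^{1/2}f\rangle\qquad(f\in\mathcal H).\tag{2}$$
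We also use the identity
$$\|A_\lambda c\|=\sup_{0\ne f\in\mathcal H}\frac{\langle c,f\rangle_Q}{\|f\|_\lambda},\tag{3}$$
which implies $\|A_\lambda c\|\le\|c\|_Q$. All of this extends to $\lambda=0$ if $\mathcal H$ is finite-dimensional and $T$ is invertible.

### 3.2 Vector-Weighted Regularized Least Squares

By (2), labels are needed only to estimate $\theta$. For a *vector weighting function* $\psi\in L^2(P;\mathcal H)$, define
$$\hat\theta=\frac1n\sum_{i=1}^ny_i\psi(x_i),\qquad \hat f=\operatorname*{argmin}_{f\in\mathcal H_R}\Big\{\|f\|_\lambda^2-2\langle\hat\theta,(T+\lambda)^{1/2}f\rangle\Big\}.\tag{4}$$
If $\psi=v\phi_\lambda$ for a scalar function $v$, the linear term is $\frac2n\sum_iv(x_i)y_if(x_i)$, as in weighted KRR. A general $\psi$ can give an example its full weight in some directions of $\mathcal H$ and no weight in others.

To choose $\psi$, call a finite family $c=(c_1,\dots,c_k)$ of measurable functions *admissible* if

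- $\sum_jc_j(x)^2\le1$ for all $x$, and
- there are $f_j\in\mathcal H$ with $\sum_j\|f_j\|^2\le R^2$ and $\sum_j\|c_j-f_j\|_Q^2\le\varepsilon^2$.

A single function is admissible exactly when it belongs to $\mathcal F$. We take $\psi$ to minimize the convex criterion
$$J(\psi)=\sup_{c\text{ admissible}}J(\psi,c),\qquad J(\psi,c)=\frac{\|\psi\|_P^2}n+\sum_j\Big\|A_\lambda c_j-\int\psi c_j\,dP\Big\|^2.\tag{5}$$
The two terms bound the variance and the squared bias of $\hat\theta$. Hence $\mathbb E\|\hat\theta-\theta\|^2\le J(\psi)$ whenever $f_\rho\in\mathcal F$.

## 4. The Minimax Excess Risk

### 4.1 Hidden Perturbations

Call an admissible family *hidden* if its Gram matrix in $L^2(P)$ is at most $I/n$. Equivalently,
$$\sum_j\langle u,c_j\rangle_P^2\le\frac{\|u\|_P^2}{n}\qquad\text{for all }u\in L^2(P).\tag{6}$$
Such a family describes perturbations of the regression function that stay below the noise level of $n$ labels in every direction. We measure how far they can move the test projection:
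$$\mathcal V_n(\lambda)=\sup_{c\text{ hidden}}\ \sum_j\|A_\lambda c_j\|^2,\qquad \mathcal B_n=\inf_{\lambda>0}\{\lambda R^2+\mathcal V_n(\lambda)\}.\tag{7}$$

### 4.2 Matching Upper and Lower Bounds

**Theorem 1.** *Let $K,P,Q$ be as in Section 2, and let $n\ge1$, $R>0$ and $\varepsilon\ge0$. Put $\Lambda=\max(1,R)$ if $\varepsilon<1$, and $\Lambda=1$ if $\varepsilon\ge1$. Then*
$$10^{-6}\Lambda^{-2}\,\mathcal B_n\ \le\ \mathfrak M_n\ \le\ \mathcal B_n.\tag{8}$$
*For each $\lambda>0$, the predictor (4) with a minimizer of $J$ has expected excess risk at most $\lambda R^2+\mathcal V_n(\lambda)$ whenever $f_\rho\in\mathcal F$. Moreover, over all $\mathcal H$-valued estimators,*
$$10^{-6}\Lambda^{-2}\,\mathcal V_n(\lambda)\ \le\ \inf_{\hat f}\sup_{\rho:\,f_\rho\in\mathcal F}\mathbb E\|\hat f-f_\lambda\|_\lambda^2\ \le\ \mathcal V_n(\lambda).\tag{9}$$
*If $\mathcal H$ is finite-dimensional and $T$ is invertible, (9) also holds at $\lambda=0$, where the loss is $\|\hat f-f_{\mathcal H}\|_Q^2$.*

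The proof is in Appendix B. Some comments follow.

- The constant is universal if $R\le1$, so that the model respects the range of the labels, or if $\varepsilon\ge1$. In the remaining case the bounds differ by a factor of order $R^2$. We have not optimized the numerical constant.
- Nothing is assumed about the tails of $w$, the eigenvalues or the eigenfunctions, and $n$ need not be large.
- The lower bound uses labels in $\{-1,1\}$, so it also applies to least-squares fitting of binary labels.

### 4.3 Examples

#### 4.3.1 Moment Conditions

Applying (6) to each coordinate of $w\phi_\lambda1_S$ gives, for hidden $c$ and measurable $S$,
$$\sum_j\|A_\lambda(c_j1_S)\|^2\le\frac1n\int_Sw\|\phi_\lambda\|^2\,dQ.\tag{10}$$
Take $S=X$ and $q\in[0,1]$. Hölder's inequality and $\|\phi_\lambda(x)\|^2\le1/\lambda$ yield
$$n\mathcal V_n(\lambda)\le\|w\|_{L^{1/q}(Q)}\,\lambda^{-q}\mathcal N(\lambda)^{1-q}.$$
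If this moment is finite and $\mathcal N(\lambda)=O(\lambda^{-s})$, then $\mathfrak M_n=O(n^{-1/(1+q+s(1-q))})$. This recovers the exponent of Gogolashvili et al. (2023, Section 4) at their source index $r=1/2$.

#### 4.3.2 Finite Dimensional RKHSs

Let $\mathcal H$ be finite-dimensional, $T$ invertible and $w>0$. Write $T_P$ for the covariance operator under $P$. Then
$$\lim_{n\to\infty}n\mathcal V_n(0)=\begin{cases}\operatorname{Tr}(TT_P^{-1}),&\varepsilon=0,\\[2pt] \int w\|\phi_0\|^2dQ,&\varepsilon>0.\end{cases}$$
Indeed, a fixed finite family of bounded functions, divided by $\sqrt n$, is admissible for large $n$ if $\varepsilon>0$. If $\varepsilon=0$, this holds exactly for families in $\mathcal H$, up to null sets. The limit is therefore the squared Hilbert–Schmidt norm of $A_0$ on $L^2(P)$, or on its subspace $\mathcal H$.

The two values are the familiar variances of unweighted and of IW least squares. Thus the classical dichotomy is the large-sample limit of Theorem 1.

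#### 4.3.3 Sobolev and Additive RKHSs

Let $X=[0,1]^p$ and $K(x,x')=\frac1p\sum_lK_0(x^{(l)},x'^{(l)})$. Here $K_0\le1$, and its RKHS is norm-equivalent to the Sobolev space of integer order $\beta\ge1$ on $[0,1]$. For $p=1$ the kernel is universal. For $p\ge2$ it is an additive kernel, a case that Gogolashvili et al. proposed for further study.

**Corollary 2.** *Let $Q$ be uniform, let $P$ have density $(a+1)(x^{(1)})^a$ with $a>1$, and let $R=1$. Then, with constants depending only on $a$, $\beta$, $p$ and $K_0$,*
$$\mathfrak M_n\asymp\begin{cases}n^{-\frac{2\beta}{2\beta+a}},&\varepsilon^2\le n^{-\frac{2\beta}{2\beta+a}},\\[4pt] \big(\varepsilon^{2(a-1)}/n\big)^{\frac{2\beta}{a(2\beta+1)}},&n^{-\frac{2\beta}{2\beta+a}}\le\varepsilon^2\le n^{-\frac1{a+1}},\\[4pt] n^{-\frac{4\beta}{(a+1)(2\beta+1)}},&\varepsilon^2\ge n^{-\frac1{a+1}}.\end{cases}$$

Misspecification costs nothing until $\varepsilon^2$ reaches the well-specified rate. It then raises the risk polynomially, even for a universal kernel. Once $\varepsilon^2=n^{-1/(a+1)}$, a nearly correct model is as hard to fit as an arbitrarily wrong one. The proof is in Appendix C.

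## 5. The Limits of a Generic Weighting Function

Can a well-chosen weighting of the loss attain (8)? Consider all predictors that minimize
$$\Psi\big(|f(x_1)-y_1|,\dots,|f(x_n)-y_n|\big)+\lambda\|f\|^2\tag{11}$$
over $\mathcal H$ or $\mathcal H_R$, where $\lambda>0$ and the real function $\Psi$ is nondecreasing in each argument. This class contains KRR with arbitrary nonnegative weights, as well as trimmed and Huber losses and maxima over sets of weights. Both $\Psi$ and $\lambda$ may depend on the whole sample and on $P$, $Q$ and $f_\rho$.

Let $k\ge2^{15}$ be an integer, and put $d=k^2$, $n=k^3$ and $\eta=2^{15}/k$. Let $\mu_0$ be uniform on the *common* inputs $\{\pm\sqrt d\,e_j:j\le d\}\subset\mathbb R^d$. Let $\mu_1$ be uniform on the *rare* inputs $\{\pm\sqrt\eta\}^d$. Define
$$Q=\tfrac12\mu_0+\tfrac12\mu_1,\qquad P=(1-\tfrac1d)\mu_0+\tfrac1d\mu_1,\qquad K(x,x')=\frac{1+\langle x,x'\rangle}{1+d}.$$
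This is linear regression with an intercept. Both $\dim\mathcal H$ and $\|w\|_\infty$ are of order $n^{2/3}$. With $R^2=2(1+d)$, the projection $f_{\mathcal H}$ lies in $\mathcal H_R$ for every $\rho$.

**Theorem 3.** *In this problem the following hold.*

*(i) There is an $\mathcal H_R$-valued estimator with $\mathbb E\|\hat f-f_{\mathcal H}\|_Q^2\le2^{15}n^{-1/3}$ for every $\rho$.*

*(ii) Let $y=0$ on common inputs and $y=1$ on rare inputs. With probability at least $1-40n^{-1/6}$, for every $f\in\mathcal H$ with $\|f-f_{\mathcal H}\|_Q^2\le2^{-10}$ there is $f^\circ\in\mathcal H$ such that*
$$\|f^\circ\|\le\tfrac14\|f\|\qquad\text{and}\qquad|f^\circ(x_i)-y_i|\le\tfrac12|f(x_i)-y_i|\quad\text{for all }i.$$
*On this event, every minimizer of every objective (11) has excess risk greater than $2^{-10}$.*

The estimator in (i) uses the full importance weights for the intercept and discards the rare examples for the slopes. A weighted loss cannot separate these two uses. If it emphasizes the rare examples, the slopes interpolate them, and they no longer inform the intercept.

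Knowing $T$ does not by itself remove the difficulty. The next result gives the exact order of the loss from using scalar weights in (4).

**Proposition 4.** *Let $\varepsilon\ge1$ and $\dim\mathcal H<\infty$. For each $\lambda$ there is a set $S$ such that $\psi=w1_S\phi_\lambda$ satisfies*
$$\sup_\rho\mathbb E\|\hat\theta-\theta\|^2\le4\sqrt{\dim\mathcal H}\;\mathcal V_n(\lambda).$$
*This order is sharp. In the problem of Theorem 3 we have $\mathcal V_n(0)=O(d^{-1/2})$, while every $\psi=v\phi_0$ with real-valued $v$ has $\sup_\rho\mathbb E\|\hat\theta-\theta\|^2\ge1/16$.*

Both results are proved in Appendix D.

## 6. Computing the Weights from Unlabeled Inputs

The criterion (5) involves $P$ and $Q$. An empirical version is enough.

**Theorem 5.** *Let $R\le1$, $\varepsilon>0$, $\lambda>0$ and $\delta\in(0,1)$. Suppose that, besides the training data, we have*
$$m\ge\frac{256\,\mathcal N(\lambda)}{\delta^2\lambda R^2}$$
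*independent inputs from $Q$, with $m\ge1$, and the values of $w$ at all $n+m$ inputs. There is an $\mathcal H_R$-valued estimator that uses no other information about $P$ and $Q$ and satisfies, whenever $f_\rho\in\mathcal F$,*
$$\mathcal E(\hat f)-\mathcal E(f_R)\le C_\delta\{\lambda R^2+\mathcal V_n(\lambda)\}$$
*with probability at least $1-\delta$. The constant $C_\delta$ depends only on $\delta$. The estimator is obtained from one semidefinite program of size polynomial in $n+m$ and one norm-constrained least-squares problem.*

Since $\mathcal N(\lambda)\le1/\lambda$, a number of unlabeled inputs polynomial in the inverse target accuracy suffices, whatever the tails of $w$. The construction is in Appendix E.

## 7. Conclusion

The cost of covariate shift for a misspecified kernel model is determined by how far the test projection can be moved by perturbations that the training labels cannot resolve. Vector weights attain this cost for every shift. Weighting the loss can fail altogether, because different directions of the model may need different corrections from the same example.

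Our results concern predictors that belong to the model, worst-case bounded label noise and known values of $w$. The estimator also takes $R$ and $\varepsilon$ as inputs. We have not studied adaptation to these parameters or the gains available when the noise is small.

## Appendix A. Auxiliary Results

We use four standard facts.

- **(F1) Minimax theorem** (Fan, 1953). Let $F(\psi,c)$ be convex and lower semicontinuous in $\psi$ on a compact convex set. Suppose that for all $c,c'$ and $t\in[0,1]$ some $c''$ satisfies $F(\cdot,c'')\ge tF(\cdot,c)+(1-t)F(\cdot,c')$. Then $\min_\psi\sup_cF=\sup_c\min_\psi F$.
- **(F2) Poincaré inequality.** If $\xi$ is uniform on $[-1,1]^k$ and $g$ is $C^1$, then $\operatorname{Var}g(\xi)\le\frac4{\pi^2}\mathbb E\|\nabla g(\xi)\|^2$.
- **(F3) Moments.** Let $Z=\sum_j\xi_jv_j$, where the $v_j$ lie in a Hilbert space and $\xi$ is uniform on $[-1,1]^k$ or on $\{\pm1\}^k$. Then $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By Hölder's inequality, $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/3)^{1/2}$.
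- **(F4) Contraction** (Ledoux and Talagrand, 1991). For independent random signs $\sigma_i$ and $\ell$-Lipschitz functions $\Phi_i$, we have $\mathbb E\sup_{\|t\|\le1}\sum_i\sigma_i\Phi_i(\langle t,v_i\rangle)\le\ell\,\mathbb E\|\sum_i\sigma_iv_i\|$.

In the next two lemmas, $P$ and $Q$ may be any finite measures, $n$ any positive real number, and $A:L^2(Q)\to\mathcal H$ any bounded operator. We define $J$ and $\mathcal V$ by (5) and (7) with $A$ in place of $A_\lambda$.

Applying an orthogonal $k\times k$ matrix to the index $j$ of a family, and of its functions $f_j$, preserves admissibility, (6), $J(\psi,c)$ and $\sum_j\|Ac_j\|^2$. We call this a *rotation*.

**Lemma 6.** *The criterion $J$ has a minimizer, and $\min J\le\mathcal V$.*

*Proof.* Let $c$ be admissible. Rotate it to be orthogonal in $L^2(P)$. Put $\gamma_j=\|c_j\|_P^2$ and
$$\psi_c(x)=\sum_j\frac{n}{1+n\gamma_j}\,c_j(x)\,Ac_j .$$
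Then $Ac_j-\int\psi_cc_j\,dP=Ac_j/(1+n\gamma_j)$, so
$$J(\psi_c,c)=\sum_j\frac{n\gamma_j+1}{(1+n\gamma_j)^2}\|Ac_j\|^2=\sum_j\|A\tilde c_j\|^2,\qquad\tilde c_j=\frac{c_j}{\sqrt{1+n\gamma_j}} .$$
The family $\tilde c$ is hidden, hence $J(\psi_c,c)\le\mathcal V$. In particular, $\psi_c$ lies in the weakly compact ball $\{\|\psi\|_P^2\le n\mathcal V\}$.

Each $J(\cdot,c)$ is convex and continuous, hence weakly lower semicontinuous. If $c$ and $c'$ are admissible, so is the concatenation $c''=(\sqrt t\,c,\sqrt{1-t}\,c')$, and $J(\cdot,c'')=tJ(\cdot,c)+(1-t)J(\cdot,c')$. By (F1), the minimum of $J$ on the ball is at most $\mathcal V$. Outside the ball, $J>\mathcal V$. ∎

The key step turns a hidden family into a random regression function. The function must be bounded everywhere, remain close to the model, and be hard to learn. We get all three by clipping a random linear combination. We then show that the clipping error is itself a small multiple of a hidden family.

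**Lemma 7.** *Let $\Lambda=\max(1,R)$, or $\Lambda=1$ if $Q(X)\le\varepsilon^2$. Put $\tau=1/(100\Lambda)$ and $r=\tau\sqrt{\mathcal V}$. There are a hidden family $(c_j)_{j\le k}$ and functions $f_\xi\in\mathcal F$, indexed by $\xi\in[-1,1]^k$, such that:*

*(a) $f_{-\xi}=-f_\xi$ and $|f_\xi|\le1/2$;*

*(b) $f_\xi(x)$ is $C^1$ in $\xi$, and $\partial f_\xi/\partial\xi_j=\tau b_\xi c_j$ for a function $b_\xi:X\to[0,1]$;*

*(c) for uniform $\xi$, we have $\mathbb E\|Af_\xi\|\ge r/5$ and $\mathbb E\|Af_\xi\|^2\le r^2$.*

*Consequently, every $\psi\in L^2(P;\mathcal H)$ satisfies*
$$\sqrt{\mathcal V}\le\frac{5\|\psi\|_P}{\sqrt n}+\frac5\tau\sup_{f\in\mathcal F}\Big\|Af-\int\psi f\,dP\Big\|.\tag{12}$$

*Proof.* **Construction.** Take a hidden family with $\sum_j\|Ac_j\|^2\ge\frac9{16}\mathcal V$. Write $c_j=f_j+h_j$, with $f_j$ as in the definition of admissibility. If $Q(X)\le\varepsilon^2$, choose $f_j=0$. Rotate so that the pairs $(f_j/R,h_j/\varepsilon)$ are orthogonal in $\mathcal H\oplus L^2(Q)$, omitting the second component if $\varepsilon=0$. Put
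$$F=\tau\sum_j\xi_jf_j,\qquad G=\tau\sum_j\xi_jc_j .$$
By orthogonality, $\|F\|\le\sqrt2\tau R$ and $\|G-F\|_Q\le\sqrt2\tau\varepsilon$ for every $\xi$ in the cube. In both cases for $\Lambda$, we get $F\in\mathcal H_R$ and $|F|\le1/8$.

Fix an odd $C^1$ function $\omega$ with $|\omega|\le1/2$, $0\le\omega'\le1$, and $\omega(u)=u$ for $|u|\le1/4$. Define $f_\xi=\omega(G)$. Since $\omega(F)=F$, we have $|f_\xi-F|\le|G-F|$, so $f_\xi\in\mathcal F$. Properties (a) and (b) hold with $b_\xi=\omega'(G)$.

**The clipping error.** Let $D=G-f_\xi$ and $\tau'=3\tau/100$. We claim that, for all $x\in X$ and $u\in L^2(P)$,
$$\mathbb ED(x)^2\le\tau'^2,\qquad\mathbb E\|D\|_Q^2\le\tau'^2\varepsilon^2,\qquad\mathbb E\langle u,D\rangle_P^2\le\frac{\tau'^2}n\|u\|_P^2.\tag{13}$$

First, $|D|\le(|G|-\frac14)_+\le G^2$ and $\mathbb EG(x)^2\le\tau^2/3$. By (F3), $\mathbb ED(x)^2\le\tau^4/3\le\tau'^2$.

Second, $|D|\le(|G-F|-\frac18)_+\le2(G-F)^2$. Since $\sum_jf_j(x)^2\le\Lambda^2$, we have $\sum_jh_j(x)^2\le4\Lambda^2$. By (F3),
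$$\mathbb ED(x)^2\le\tfrac43\tau^4\Big(\sum_jh_j(x)^2\Big)^2\le\tfrac{16}3\tau^4\Lambda^2\sum_jh_j(x)^2\le\tau'^2\sum_jh_j(x)^2 .$$
Integrating against $Q$ gives the second bound.

Third, $D$ is odd in $\xi$, so $\langle u,D\rangle_P$ has mean zero. By (F2), (6) and Chebyshev's inequality,
$$\mathbb E\langle u,D\rangle_P^2\le\tau^2\,\mathbb E\sum_j\langle u(1-b_\xi),c_j\rangle_P^2\le\frac{\tau^2}n\int u^2\,\mathbb P(|G(x)|>\tfrac14)\,dP\le\frac{16\tau^4}{3n}\|u\|_P^2 .$$
This proves (13).

Let $(g_l)$ be an orthonormal basis of $L^2$ of the uniform law on the cube, and put $d_l(x)=\mathbb E[D(x)g_l(\xi)]$. By (13) and Bessel's inequality, every finite subfamily of $(d_l/\tau')$ is hidden, with all approximating RKHS functions equal to zero. Parseval's identity gives
$$\mathbb E\|AD\|^2=\sum_l\|Ad_l\|^2\le\tau'^2\mathcal V=(0.03\,r)^2 .$$

**Conclusion.** The quantity $\mathbb E\|AG\|^2=\frac{\tau^2}3\sum_j\|Ac_j\|^2$ lies between $3r^2/16$ and $r^2/3$. By (F3), $\mathbb E\|AG\|\ge r/4$. Since $Af_\xi=AG-AD$, the triangle inequality gives (c).

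Finally, apply (F2), (b) and (6) to each coordinate of $\psi$. This gives $\mathbb E\|\int\psi f_\xi\,dP\|^2\le\tau^2\|\psi\|_P^2/n$. Together with $\mathbb E\|Af_\xi\|\ge r/5$, it yields (12). ∎

## Appendix B. Proof of Theorem 1

**Upper bounds.** By Lemma 6, $\mathbb E\|\hat\theta-\theta\|^2\le\mathcal V_n(\lambda)$. The estimator $(T+\lambda)^{-1/2}\hat\theta$ then gives the upper bound in (9).

Since $\hat f$ minimizes the quadratic objective in (4) over a convex set, the objective at $f_R$ exceeds its value at $\hat f$ by at least $\|\hat f-f_R\|_\lambda^2$. By (2),
$$\mathcal E(\hat f)+\lambda\|\hat f\|^2-\mathcal E(f_R)-\lambda\|f_R\|^2\le2\|\hat\theta-\theta\|\,\|\hat f-f_R\|_\lambda-\|\hat f-f_R\|_\lambda^2\le\|\hat\theta-\theta\|^2 .$$
Taking expectations bounds the excess risk by $\lambda R^2+\mathcal V_n(\lambda)$. This also proves the upper bound in (8).

**No statistic correlates well with $\theta$.** The following argument is a relative of the van Trees inequality (Gill and Levit, 1995). Fix $\lambda$, apply Lemma 7 to $A_\lambda$, and draw $\xi$ uniformly. Given $\xi$, let the labels take values $\pm1$ with conditional mean $f_\xi$. Then $\theta=A_\lambda f_\xi$ has mean zero.

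The likelihood is proportional to $\prod_i(1+y_if_\xi(x_i))$, whose factors lie in $[1/2,3/2]$. In a unit direction $t\in\mathbb R^k$, its Fisher information is
$$n\int\frac{\tau^2b_\xi^2(\sum_jt_jc_j)^2}{1-f_\xi^2}\,dP\le\frac43\tau^2 .$$
Let $U$ be a square-integrable real statistic and put $g(\xi)=\mathbb E[U|\xi]$. Differentiating under the integral and using Cauchy–Schwarz gives $\|\nabla g\|^2\le\frac43\tau^2\mathbb E[U^2|\xi]$. By (F2), $\operatorname{Var}g\le\tau^2\mathbb EU^2$.

For an $\mathcal H$-valued statistic $U$, sum this bound over coordinates. Since $\mathbb E\theta=0$, we obtain
$$\mathbb E\langle U,\theta\rangle=\mathbb E\big\langle\mathbb E[U|\xi]-\mathbb EU,\theta\big\rangle\le\tau\,(\mathbb E\|U\|^2)^{1/2}(\mathbb E\|\theta\|^2)^{1/2}.\tag{14}$$
Randomized estimators need no separate treatment, because our losses are convex.

**Lower bound in (9).** Let $U=(T+\lambda)^{1/2}\hat f$. We may assume that $U$ is square-integrable, since otherwise the risk is infinite. By (14) and Lemma 7(c),
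$$\mathbb E\|U-\theta\|^2\ge(1-\tau^2)\,\mathbb E\|\theta\|^2\ge(1-\tau^2)\frac{r^2}{25}\ge10^{-6}\Lambda^{-2}\mathcal V_n(\lambda).$$

**Lower bound in (8).** By (3), we have $\mathcal V_n\le1$ and
$$\mathcal V_n(\lambda')\le\mathcal V_n(\lambda)\le(\lambda'/\lambda)\mathcal V_n(\lambda')\qquad(\lambda\le\lambda').$$
So $\mathcal V_n$ is continuous, and it is either identically zero or everywhere positive. In the first case $\mathcal B_n=0$. In the second case there is $\lambda>0$ with
$$\lambda R^2=\tau^2\mathcal V_n(\lambda)=r^2 .$$
We use the prior above at this $\lambda$.

Let $f=\frac r5(T+\lambda)^{-1/2}\theta/\|\theta\|$, with $f=0$ if $\theta=0$. Then $f\in\mathcal H_R$ and $\|f\|_Q\le r/5$. By (2) and Lemma 7(c),
$$\mathbb E[\mathcal E(0)-\mathcal E(f_R)]\ge\frac{2r}5\mathbb E\|\theta\|-\frac{r^2}{25}\ge\frac{r^2}{25}.$$

Now let $\hat f$ be any $\mathcal H_R$-valued estimator and put $z^2=\mathbb E\|\hat f\|_Q^2$. Then $\mathbb E\|\hat f\|_\lambda^2\le z^2+r^2$. By (2) and (14),
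$$\mathbb E[\mathcal E(0)-\mathcal E(\hat f)]\le2\tau r(z+r)-z^2\le(2\tau+\tau^2)r^2\le0.0201\,r^2 .$$
Subtracting gives $\mathfrak M_n\ge0.0199\,\tau^2\mathcal V_n(\lambda)$. Since $\mathcal B_n\le(1+\tau^2)\mathcal V_n(\lambda)$, the lower bound follows. ∎

## Appendix C. Proof of Corollary 2

Let $\bar\varepsilon^2$ be the point of $[n^{-2\beta/(2\beta+a)},n^{-1/(a+1)}]$ nearest to $\varepsilon^2$. Define
$$\lambda=(\bar\varepsilon^{2(a-1)}/n)^{\frac{2\beta}{a(2\beta+1)}},\qquad t=\lambda^{1/(2\beta)},\qquad s=(n\bar\varepsilon^2)^{-1/a}.$$
Then $\lambda$ is the claimed rate. Direct calculation gives
$$\lambda=\bar\varepsilon^2s/t,\qquad\bar\varepsilon^2\le s\le t\le1 .$$
We show that $\mathcal V_n(\lambda)\asymp\lambda$. Since $\mathcal V_n$ is nonincreasing, this gives $\mathcal B_n\asymp\lambda$, and Theorem 1 completes the proof.

**Upper bound.** The Sobolev inequality on intervals of length $t$ gives, for univariate $g$,
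$$\|g\|_\infty^2\lesssim t^{-1}\big(\|g\|_2^2+t^{2\beta}\|g^{(\beta)}\|_2^2\big).$$
The mean and the centered components of an additive function are orthogonal in $L^2(Q)$. Hence, for some $C_1\ge1$,
$$\|\phi_\lambda(x)\|^2=\sup_{f\ne0}f(x)^2/\|f\|_\lambda^2\le C_1/t .$$

Let $S=\{x^{(1)}\le s/(2C_1)\}$, so that $\int_S\|\phi_\lambda\|^2dQ\le s/(2t)$. For a hidden family, put $Z^2=\sum_j\|A_\lambda c_j\|^2$ and $W^2=\sum_j\|c_j1_S\|_Q^2$. Using (10) on $S^c$ and Cauchy–Schwarz on $S$, we get
$$Z\le C\sqrt{\frac{s^{1-a}}{nt}}+\sqrt{\frac s{2t}}\,W=C\sqrt\lambda+\sqrt{\frac s{2t}}\,W .$$

If $\varepsilon>\bar\varepsilon$, then $s=\bar\varepsilon^2$ and $W^2\le Q(S)\le\bar\varepsilon^2$. Thus $Z\lesssim\sqrt\lambda$.

If $\varepsilon\le\bar\varepsilon$, let $u_j=(T+\lambda)^{-1}Lc_j$, the minimizer of $\|c_j-f\|_Q^2+\lambda\|f\|^2$. Admissibility gives $\sum_j\|c_j-u_j\|_Q^2\le\varepsilon^2+\lambda\le2\bar\varepsilon^2$. Since $u_j(x)=\langle A_\lambda c_j,\phi_\lambda(x)\rangle$, we have $W\le\sqrt2\,\bar\varepsilon+\sqrt{s/(2t)}\,Z$. Therefore $Z\le(C+1)\sqrt\lambda+Z/2$, and again $Z\lesssim\sqrt\lambda$.

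**Lower bound.** Fix a smooth $g_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $g(x)=g_0(x^{(1)}/t)$. Then $\|g\|^2\lesssim t^{1-2\beta}$ and $\|g\|_\lambda^2\lesssim t$. By (3),
$$\|A_\lambda c\|^2\gtrsim\langle c,g\rangle_Q^2/t .$$

If $\varepsilon\ge\bar\varepsilon$, take $c=\bar\varepsilon s^{-1/2}1\{x^{(1)}\le s\}$. It satisfies $|c|\le1$, $\|c\|_Q=\bar\varepsilon$ and $\|c\|_P^2=\bar\varepsilon^2s^a=1/n$. So it is hidden, and $\|A_\lambda c\|^2\gtrsim\bar\varepsilon^2s/t=\lambda$.

If $\varepsilon<\bar\varepsilon$, then $t^{2\beta+a}=1/n$. Take $c=\kappa t^{\beta-1/2}g$. For a small constant $\kappa$ we have $\|c\|\le1$ and $\|c\|_P^2\le t^{2\beta+a}$. So $c$ is hidden, and $\|A_\lambda c\|^2\gtrsim t^{2\beta}=\lambda$. ∎

## Appendix D. Proofs for Generic Weighting Functions

### D.1 Proof of Theorem 3

For $f(x)=\alpha+\langle b,x\rangle$ we have
$$\|f\|^2=(1+d)(\alpha^2+\|b\|^2),\qquad\|f\|_Q^2=\alpha^2+\tfrac{1+\eta}2\|b\|^2 .$$
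The projection has coefficients $\alpha=\int f_\rho\,dQ$ and $b=\frac2{1+\eta}\int xf_\rho\,dQ$. The weight $w$ is at most $1$ on common inputs and equals $d/2$ on rare inputs.

**Part (i).** Put
$$\hat\alpha=\frac1n\sum_{i=1}^nw(x_i)y_i,\qquad\hat b=\frac2{(1+\eta)n}\sum_{x_i\text{ common}}w(x_i)y_ix_i .$$
The intercept is unbiased, with variance at most $d/(2n)$. The vector $\frac{1+\eta}2\hat b$ has total variance at most $d/n$. By Bessel's inequality, its squared bias is $\|\frac12\int xf_\rho\,d\mu_1\|^2\le\eta/4$. The expected squared error in $L^2(Q)$ is thus at most
$$\frac1{2k}+\frac2k+\frac\eta2\le\eta=2^{15}n^{-1/3}.$$
Projecting onto $\mathcal H_R$ in $L^2(Q)$ does not increase the error.

**Part (ii): the event.** The number $l$ of rare examples is binomial with mean $k$. By Chebyshev's inequality, $l\le2k$ with probability at least $1-1/k$. Condition on such an $l$. The $j$-th coordinates of the rare examples form a vector $\sqrt\eta\,\sigma^j$, where $\sigma^1,\dots,\sigma^d$ are independent and uniform on $\{\pm1\}^l$.

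Let $\Phi(u)=\min(|u|,1)$, so that $\Phi(u)\ge|u|-u^2/4$. For unit $z\in\mathbb R^l$, (F3) gives $\mathbb E\Phi(\langle z,\sigma^1\rangle)\ge1/\sqrt3-1/4$. By symmetrization and (F4),
$$\mathbb E\sup_{\|z\|\le1}\Big\{\mathbb E\Phi(\langle z,\sigma^1\rangle)-\frac1d\sum_j\Phi(\langle z,\sigma^j\rangle)\Big\}\le2\sqrt{l/d}\le2\sqrt{2/k}.$$
The supremum is nonnegative. By Markov's inequality, it exceeds $1/\sqrt3-1/2$ with probability at most $37k^{-1/2}$.

So with total probability at least $1-40k^{-1/2}$, we have $l\le2k$ and $\sum_j\Phi(\langle z,\sigma^j\rangle)\ge d/4$ for all unit $z$. Since $\Phi\le1$, this implies
$$\sum_{j\notin I}|\langle z,\sigma^j\rangle|\ge\frac d8\|z\|\qquad\text{for all }z\in\mathbb R^l\text{ and all }I\text{ with }|I|\le d/8.\tag{15}$$

**Part (ii): the dominating predictor.** Here $f_{\mathcal H}=1/2$. Let $f=\alpha+\langle b,\cdot\rangle$ satisfy $\|f-1/2\|_Q^2\le2^{-10}$. Then $\alpha\ge1/4$ and $\|b\|^2\le2^{-9}$. The set $I=\{j:\sqrt d\,|b_j|>1/8\}$ therefore has at most $d/8$ elements. For $j\notin I$ we have $f(\pm\sqrt d\,e_j)\ge1/8$.

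Consider the vectors $\gamma\in\mathbb R^d$ with $\gamma_j=0$ for $j\in I$ and $\sqrt d\,|\gamma_j|\le1/16$ otherwise. Their value vectors $(\langle\gamma,x_i\rangle)_{x_i\text{ rare}}$ form a compact convex subset of $\mathbb R^l$. By (15), its support function at $z$ is
$$\frac{\sqrt\eta}{16\sqrt d}\sum_{j\notin I}|\langle z,\sigma^j\rangle|\ge\frac{\sqrt{\eta d}}{128}\|z\|=\sqrt{2k}\,\|z\| .$$
Hence the set contains $(1,\dots,1)$. Let $f^\circ=\langle\gamma,\cdot\rangle$ realize this vector, with $\gamma=0$ if $l=0$.

The residual of $f^\circ$ is zero at all rare examples, and at $\pm\sqrt d\,e_j$ for $j\in I$. At the other common inputs it is at most $1/16$, while that of $f$ is at least $1/8$. Also $\|\gamma\|\le1/16\le\alpha/4$, so $\|f^\circ\|\le\|f\|/4$. Since $f\ne0$, every objective (11) is strictly smaller at $f^\circ$ than at $f$. ∎

### D.2 Proof of Proposition 4

Let $N=\dim\mathcal H$, let $\psi$ minimize $J$, and put $\chi=w\phi_\lambda-\psi$. Write $J(\psi)=\|\psi\|_P^2/n+B^2$.

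Let $c_j$ be the coordinates of $\chi/\|\chi\|$ in an orthonormal basis $(e_j)$, with $c_j=0$ where $\chi=0$. This family is admissible because $\varepsilon\ge1$. Therefore
$$\int\|\chi\|\,dP=\sum_j\Big\langle e_j,\int\chi c_j\,dP\Big\rangle\le\sqrt N\,B .$$

Let $S=\{\|\chi\|\le N^{1/4}\|\psi\|\}$. On $S$ we have $\|w\phi_\lambda\|\le2N^{1/4}\|\psi\|$. So the weighting $w1_S\phi_\lambda$ has variance at most $4\sqrt N\|\psi\|_P^2/n$. Its bias has norm
$$\Big\|\int_{S^c}(\chi+\psi)f_\rho\,dP\Big\|\le B+N^{-1/4}\int\|\chi\|\,dP\le2N^{1/4}B .$$
Its mean squared error is thus at most $4\sqrt N\,J(\psi)$, and Lemma 6 gives the first claim.

In the example, $\mathcal V_n(0)=O(d^{-1/2})$ by (9) and Theorem 3(i). Let $\bar v=\int v\,d\mu_1$. If $\bar v\le d/4$, the labels of Theorem 3(ii) give an intercept with mean $\bar v/d\le1/4$ instead of $1/2$. If $\bar v>d/4$, take labels that are independent random signs. Since $\|\phi_0\|^2\ge\eta d$ on rare inputs, the error is
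$$\|v\phi_0\|_P^2/n\ge\eta\bar v^2/n\ge\eta k/16\ge1 .\qquad∎$$

## Appendix E. Proof of Theorem 5

Constants in this appendix depend only on $\delta$. Put $\kappa=\delta/8$, $n'=\kappa n$, $m'=\kappa m$ and $\phi=\phi_\lambda$. The assumption on $m$ reads $4\mathcal N(\lambda)/m'\le\kappa\lambda R^2$.

**The estimator.** Draw independent Poisson variables $N_1$ and $N_2$ with means $n'$ and $m'$. Pool the first $N_1$ training inputs and the first $N_2$ test inputs. If too few are available, output $0$. By Markov's inequality this has probability at most $2\kappa$. We count this event as a failure and analyze the procedure with unlimited samples.

The pool $(z_i)$ is a Poisson process with intensity $n'P+m'Q$. Given the pool, each point is a training point independently with probability $\pi(z_i)$, where $\pi=n'/(n'+m'w)$. As in multiple importance sampling (Veach and Guibas, 1995), define
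$$\hat P=\frac1{n'}\sum_i\pi(z_i)\delta_{z_i},\qquad\hat Q=w\hat P .$$

Apply Section 3 with $(\hat P,\hat Q,n',\varepsilon/\sqrt\kappa)$ in place of $(P,Q,n,\varepsilon)$, summing in (4) over the training points of the pool. Hats denote the resulting objects. Given the pool, $\hat\theta$ has mean $\int\hat\psi f_\rho\,d\hat P$ and variance at most $\|\hat\psi\|_{\hat P}^2/n'$. By Lemma 6, the error $e=\hat\theta-\hat Af_\rho$ satisfies
$$\mathbb E[\|e\|^2\mid\text{pool}]\le\hat{\mathcal V}\qquad\text{if }f_\rho\in\hat{\mathcal F}.\tag{16}$$

**Computation.** All RKHS elements involved may be taken in the span of the $K_{z_i}$. A family then enters (5) only through the finite matrix $Z=\sum_jv_jv_j^\top\succeq0$, where $v_j=(f_j,c_j-f_j)$. Admissibility consists of at most $n+m+2$ constraints $\operatorname{Tr}(S_lZ)\le1$ with $S_l\succeq0$. The bias term is $\operatorname{Tr}(B_\psi^\top B_\psi Z)$, with $B_\psi$ affine in $\psi$.

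A small multiple of the identity is strictly feasible. By semidefinite duality, the supremum over $Z$ equals
$$\min\Big\{\sum_ld_l:\ d_l\ge0,\ \ B_\psi^\top B_\psi\preceq\sum_ld_lS_l\Big\}.$$
Schur complements turn the joint minimization over $\psi$ and $(d_l)$ into a semidefinite program.

**Concentration of the pool.** The measures $\hat P$ and $\hat Q$ are unbiased for $P$ and $Q$. For Hilbert space-valued $F$, the Poisson variance formula and $\pi w\le n'/m'$ give
$$\mathbb E\Big\|\int F\,d(\hat P-P)\Big\|^2=\frac1{n'}\int\pi\|F\|^2dP,\qquad\mathbb E\Big\|\int F\,d(\hat Q-Q)\Big\|^2\le\frac{\|F\|_Q^2}{m'}.\tag{17}$$
Let $\zeta=\int\phi\,(f_\rho-f_R)\,d(\hat Q-Q)$. We have $\|\phi\|^2\le1/\lambda$, $|f_\rho-f_R|\le2$ and $\|f_\rho-f_R\|_Q\le\varepsilon$. By (17) and Markov's inequality, each of the following fails with probability at most $\kappa$:
$$\Big\|\int\phi\otimes\phi\,d(\hat Q-Q)\Big\|\le\frac12,\qquad\|\zeta\|^2\le\lambda R^2,\qquad\|f_\rho-f_R\|_{\hat Q}^2\le\frac{\varepsilon^2}\kappa.\tag{18}$$
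On (18) we have $f_\rho\in\hat{\mathcal F}$ and $\frac12(T+\lambda)\preceq\hat T+\lambda\preceq\frac32(T+\lambda)$.

**Bounding $\hat{\mathcal V}$.** Let $B^2=\lambda R^2+\mathcal V_n(\lambda)$. Let $\psi$ minimize the population criterion, and put $\chi=w\phi-\psi$. By Lemma 6, $\|\psi\|_P^2\le nB^2$ and $\|\int\chi f\,dP\|\le B$ for all $f\in\mathcal F$. Also
$$\Gamma^2:=\frac1{n'}\int\pi\|\chi\|^2dP\le\frac{2\mathcal N(\lambda)}{m'}+\frac{2\|\psi\|_P^2}{n'}\lesssim B^2 .$$

On (18) we have $\|\hat Ac\|^2\le2\|\int\phi c\,d\hat Q\|^2$. Applying (12) on the pool to the operator $c\mapsto\int\phi c\,d\hat Q$ gives
$$\sqrt{\hat{\mathcal V}}\lesssim\frac{\|\psi\|_{\hat P}}{\sqrt{n'}}+\sup_{f\in\hat{\mathcal F}}\Big\|\int\chi f\,d\hat P\Big\|.\tag{19}$$
The first term has expectation $\lesssim B$. For the second, write $f=f_0+h$ with $f_0\in\mathcal H_R$, $|h|\le2$ and $\|h\|_{\hat Q}^2\le\varepsilon^2/\kappa$.

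Since $R\le1$, we have $\mathcal H_R\subset\mathcal F$. The contribution of $f_0$ is thus at most $B+\|\int\chi(x)\otimes K_x\,d(\hat P-P)\|$. By (17) with the Hilbert–Schmidt norm, its expectation is at most $B+\Gamma$.

For $h$, define
$$\Phi_x(u)=\max_{|y|\le2}\{uy-Bw(x)y^2/\varepsilon^2\}.$$
This function is 2-Lipschitz in $u$ and vanishes at $0$. For $\|t\|\le1$,
$$\Big\langle t,\int\chi h\,d\hat P\Big\rangle\le\int\Phi_x(\langle t,\chi(x)\rangle)\,d\hat P+\frac B\kappa .$$
Let $h_t(x)$ be a measurable maximizer in the definition of $\Phi_x(\langle t,\chi(x)\rangle)$, and put $q=\|h_t\|_Q/\varepsilon$. Then $h_t/\max(2,q)\in\mathcal F$, so
$$\int\Phi_x(\langle t,\chi(x)\rangle)\,dP\le B\max(2,q)-Bq^2\le2B .$$

Let $\hat P'$ be an independent copy of $\hat P$. Given the union of the two pools, the points carry independent random signs in $\hat P-\hat P'$. By Jensen's inequality, (F4) and (17),
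$$\mathbb E\sup_{\|t\|\le1}\int\Phi_x(\langle t,\chi(x)\rangle)\,d(\hat P-P)\le2\,\mathbb E\Big\|\int\chi\,d(\hat P-\hat P')\Big\|\le2\sqrt2\,\Gamma .$$
Thus the right side of (19) has expectation $\lesssim B$.

Apply Markov's inequality to this quantity and to (16), each with failure probability $\kappa$. With total probability at least $1-7\kappa$, the pool is available, (18) holds, and $\|e\|\lesssim B$.

**The excess risk.** Work on this event. Let $\Delta=\hat f-f_R$ and $u=-\langle f_\rho-f_R,\Delta\rangle_Q$. Optimality of $f_R$ gives $u\ge0$, and the excess risk equals $\|\Delta\|_Q^2+2u$. The first-order condition for $\hat f$ gives
$$\langle\Delta,(\hat T+\lambda)\Delta\rangle-\langle f_\rho-f_R,\Delta\rangle_{\hat Q}\le\langle e,(\hat T+\lambda)^{1/2}\Delta\rangle-\lambda\langle f_R,\Delta\rangle .$$
We also have $\langle f_\rho-f_R,\Delta\rangle_{\hat Q}=-u+\langle\zeta,(T+\lambda)^{1/2}\Delta\rangle$. Using (18), we obtain
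$$\tfrac12\|\Delta\|_\lambda^2+u\le\Omega\|\Delta\|_\lambda,\qquad\Omega=2\|e\|+\|\zeta\|+\sqrt\lambda R\lesssim B .$$
Hence $\|\Delta\|_\lambda\le2\Omega$, and the excess risk is at most $4\Omega^2\lesssim B^2$. ∎
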